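# Stochastic Block Coordinate Descent with Optimal Sampling of Every Component and Every Block

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We minimize an average of $n$ smooth, strongly convex functions plus a convex regularizer that splits over $m$ coordinate blocks. The ASBCD algorithm of Zhang and Gu spends one component gradient and one block proximal mapping per iteration, and its stated iteration complexity is $m$ times that of SAGA. We ask how often each of these $n+m$ oracles must be called. Each oracle $v$ has its own condition number $\kappa_v$, and for small $\epsilon$ and large blocks the answer is
$$\Theta\Big(1+\frac{\log(1/\epsilon)}{\log(1+\kappa_v^{-1/2})}\Big).$$
One single-loop algorithm attains all $n+m$ counts simultaneously. Its sampling probabilities depend on the time since an oracle was last called. The matching lower bound holds for all randomized algorithms, all smoothness profiles, and all assignments of prices to the oracles. We also give a simpler method that keeps the iteration format of ASBCD, with iteration complexity equal to the sum of those of SAGA and randomized coordinate descent.

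**CCS Concepts:** Mathematics of computing → Convex optimization; Computing methodologies → Machine learning

**Keywords:** Stochastic block coordinate descent; Sampling; Oracle complexity

## 1. INTRODUCTION

Many learning tasks lead to the composite problem
$$w^*=\operatorname*{argmin}_{w\in\mathbb R^d}P(w),\qquad P(w)=\frac1n\sum_{i=1}^nf_i(w)+\sum_{j=1}^mr_j(w_{[j]}).\tag{1.1}$$
Each $f_i$ is $\mu$-strongly convex with an $L_i$-Lipschitz gradient, and each $r_j$ is convex. The subvectors $w_{[j]}$ correspond to a partition $\mathcal G_1,\dots,\mathcal G_m$ of the coordinates. Examples include the elastic net, its group version, and multi-task metric learning. In the last, each block proximal mapping requires an eigendecomposition [24].

Two families of methods reduce the work per iteration. Variance reduced methods such as SAGA [6] evaluate one component, but apply the proximal mapping to all blocks. Randomized block coordinate descent (RBCD) [17] updates one block, but consults all components.

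Zhang and Gu [25] combined the two in ASBCD. An iteration refreshes the SAGA table entry of one component, in all coordinates, and applies the proximal mapping of one block. Let $\bar L=n^{-1}\sum_iL_i$. With their optimal sampling $p_i\propto n\mu+L_i$, the stated iteration complexity is
$$\mathcal O\big[m(n+\bar L/\mu)\log(1/\epsilon)\big].\tag{1.2}$$

This iteration pairs the whole gradient of one component with the proximal mapping of one block. We ask what optimal sampling means for this pair. *How many times must each of the $n+m$ oracles be called, and can one algorithm attain all of these minima at once?* One might expect a trade-off, since earlier methods save calls of one kind by spending calls of the other (Section 4).

We show that there is no trade-off. Let $M_j\le\bar L$ be the smoothness constant of block $j$ (Assumption 3.3). Our first algorithm keeps the format and the component sampling of ASBCD, and replaces (1.2) by
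$$\tilde{\mathcal O}\Big[\Big(n+\frac{\bar L}\mu\Big)+\sum_{j=1}^m\frac{M_j}\mu\Big].$$
Our second algorithm makes
$$\tilde{\mathcal O}\Big[1+\sqrt{\frac{L_i}{n\mu}}\Big]\ \text{calls to component }i,\qquad\tilde{\mathcal O}\Big[1+\sqrt{\frac{M_j}{\mu}}\Big]\ \text{calls to block }j,$$
with a further logarithmic saving for well-conditioned oracles. At high accuracy, each count is within a constant factor of what would be necessary even if the other $n+m-1$ functions were given explicitly.

**Notation.** Norms are Euclidean, and $D_f(y',y)=f(y')-f(y)-\langle\nabla f(y),y'-y\rangle$. The symbol $\tilde{\mathcal O}$ hides one factor $\log(2\bar L/(\mu\epsilon))$. Our algorithms use the proximal mapping
$$\operatorname{prox}_j(u)=\operatorname*{argmin}_z\ \tfrac\mu2\|z-u\|^2+r_j(z).$$
Oracles are indexed by $v\in\{1,\dots,n+m\}$, where $v=i$ denotes component $i$ and $v=n+j$ denotes block $j$. We put
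$$\kappa_i=\frac{L_i-\mu}{n\mu},\qquad\kappa_{n+j}=\frac{M_j-\mu}\mu,\qquad\Lambda(\kappa)=\frac1{\log(1+\kappa^{-1/2})}.$$
Note that $\sqrt\kappa\le\Lambda(\kappa)\le1+\sqrt\kappa$, and that $\Lambda(\kappa)\le2/\log(1/\kappa)$ for $\kappa<1$. Finally, $K=\sum_i\kappa_i=\bar L/\mu-1$ and $K'=\sum_j\kappa_{n+j}$.

## 2. THE PROPOSED ALGORITHMS

We treat components and blocks alike. Define
$$g_i(y)=\frac{f_i(y)-\frac\mu2\|y\|^2}{n\mu},\qquad g_{n+j}(u)=\max_z\Big\{\langle u,z\rangle-\frac12\|z\|^2-\frac{r_j(z)}\mu\Big\}.$$
Then $\nabla g_{n+j}=\operatorname{prox}_j$, so one call to oracle $v$ evaluates $\nabla g_v$. In both algorithms $\phi_v$ is the last point at which oracle $v$ was called, and the answer $\nabla g_v(\phi_v)$ is stored.

ASBCD uses one block of each SAGA estimate and discards the rest. Algorithm 1 accumulates the whole estimate in a vector $u$, which takes no proximal call. It then moves one block of $w$ toward $\operatorname{prox}_j(u_{[j]})$.

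---
**Algorithm 1** Stochastic block coordinate descent with a dual average

1. **Inputs:** step size $\eta$, probabilities $(p_i)$ and $(q_j)$
2. **Initialize:** $w=\phi_i=w^{(0)}$ and $u=s=-\sum_i\nabla g_i(w^{(0)})$
3. **for** $t=1,2,\dots$ **do**
4. &emsp;Draw $i\sim p$ and $j\sim q$ independently
5. &emsp;$\delta\leftarrow\nabla g_i(w)-\nabla g_i(\phi_i)$; $\ \phi_i\leftarrow w$
6. &emsp;$w_{[j]}\leftarrow w_{[j]}+(\eta/q_j)\big(\operatorname{prox}_j(u_{[j]})-w_{[j]}\big)$
7. &emsp;$u\leftarrow(1-\eta)u+\eta(s-\delta/p_i)$; $\ s\leftarrow s-\delta$
8. **end for**
---

Algorithm 2 keeps a second table $z$, holding the latest proximal outputs, and gives every oracle its own query point $y_v$. Its parameters are
$$\theta=\frac1{9\sum_v(1+\sqrt{\kappa_v})},\qquad\beta_v=3\theta\sqrt{\kappa_v},\qquad S_v=\max\Big\{S\in\mathbb Z_{\ge0}:(1-3\theta)^S\ge\frac{\beta_v}{\beta_v+\theta}\Big\}.\tag{2.1}$$
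In particular, $\theta\le1/18$ and $\sum_v(\beta_v+2\theta)\le1/3$.

---
**Algorithm 2** Two-table method with age-dependent sampling

1. **Inputs:** iteration count $T$ and the parameters (2.1)
2. **Initialize:** $y_i=\phi_i=w^{(0)}$; $\ s=-\sum_i\nabla g_i(w^{(0)})$; $\ y_{n+j}=\phi_{n+j}=s_{[j]}$; $\ z_{[j]}=\operatorname{prox}_j(s_{[j]})$; ages $a_v=0$
3. **for** $t=1,\dots,T$ **do**
4. &emsp;For all $v$: $\ y_v\leftarrow\dfrac{(1-\theta)y_v+3\theta b_v+\beta_v\phi_v}{1+2\theta+\beta_v}$, where $b_i=z$ and $b_{n+j}=s_{[j]}$
5. &emsp;Draw at most one oracle, choosing $v$ with probability $p_v=\beta_v+2\theta\cdot\mathbf 1[a_v\ge S_v]$
6. &emsp;Increase all ages by one. If no oracle was drawn, skip Lines 7–9
7. &emsp;$\delta\leftarrow\nabla g_v(y_v)-\nabla g_v(\phi_v)$; $\ \phi_v\leftarrow y_v$; $\ a_v\leftarrow0$
8. &emsp;If $v\le n$: $\ s\leftarrow s-\delta$, and $y_{n+j}\leftarrow y_{n+j}-3\theta\delta_{[j]}/p_v$ for all $j$
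9. &emsp;If $v=n+j$: $\ z_{[j]}\leftarrow z_{[j]}+\delta$, and $(y_i)_{[j]}\leftarrow(y_i)_{[j]}+3\theta\delta/p_v$ for all $i$
10. **end for**
11. **Output:** $\hat w$ with $\hat w_{[j]}=\operatorname{prox}_j(y_{n+j})$
---

**Remark 2.1.** After a call, oracle $v$ is sampled at a reduced rate for $S_v$ iterations. When $\kappa_v$ is small, its stored answer stays useful for a long time, and this pause saves a factor of order $\log(1/\kappa_v)$.

**Remark 2.2.** Lines 4, 8 and 9 make no oracle calls. They are linear and can be executed lazily. Proposition 4.1 gives the resulting cost for linear models.

## 3. MAIN THEORY

We state the assumptions and results here. All proofs are in Appendix A.

**Assumption 3.1 (Smoothness and strong convexity).** Each $f_i$ is $\mu$-strongly convex and $\nabla f_i$ is $L_i$-Lipschitz, with $L_i>\mu>0$.

**Assumption 3.2 (Block separability).** The regularizer splits as in (1.1), and each $r_j$ is proper, closed and convex.

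**Assumption 3.3 (Block constants).** There are $M_j>\mu$ such that, for all $y_1,\dots,y_n\in\mathbb R^d$ and all $h$ supported on $\mathcal G_j$,
$$\frac1n\sum_{i=1}^nD_{f_i}(y_i+h,y_i)\le\frac{M_j}2\|h\|^2.$$

Assumption 3.3 always holds with $M_j=\bar L$, so it excludes no problem considered in [25]. For quadratics, $M_j$ can be taken to be the usual block Lipschitz constant of the averaged gradient. In general it may have to be larger than that constant.

**Theorem 3.4.** *Under Assumptions 3.1–3.3, run Algorithm 1 with*
$$p_i=\frac{n\mu+L_i}{\sum_k(n\mu+L_k)},\qquad q_j=\frac{M_j}{\sum_kM_k},\qquad\eta=\frac\mu{16(n\mu+\bar L)+2\sum_jM_j}.$$
*Then after $t$ iterations,*
$$\mathbb E\|w^{(t)}-w^*\|^2\le2(\bar L/\mu)^2(1-\eta/2)^t\|w^{(0)}-w^*\|^2.$$

**Remark 3.5.** As in ASBCD, every gradient is taken at the current iterate, and the iterate changes in one block per iteration. The factor $m$ in (1.2) is therefore not inherent in this format. It disappears whenever $\sum_jM_j=\mathcal O(\bar L)$.

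**Theorem 3.6.** *Under Assumptions 3.1–3.3, let $\epsilon\in(0,1)$ and run Algorithm 2 with $T=\lceil\theta^{-1}\log(2\bar L^2/(\mu^2\epsilon))\rceil$. Then*
$$\mathbb E\|\hat w-w^*\|^2\le\epsilon\|w^{(0)}-w^*\|^2.\tag{3.1}$$
*For every $v$, the total number $N_v$ of calls to oracle $v$ satisfies*
$$\mathbb EN_v\le2+15\,\Lambda(\kappa_v)\log\frac{3\bar L^2}{\mu^2\epsilon}.$$

For the lower bound, we allow any adaptive randomized algorithm that stops almost surely. It may request $(f_i(y),\nabla f_i(y))$ at any point, and the proximal mapping of $r_j$ at any point with any step size. We call the constants *reduced* if
$$\max_j\kappa_{n+j}\le K\qquad\text{and}\qquad\max_i\kappa_i\le K'.\tag{3.2}$$

**Remark 3.7.** Condition (3.2) loses no generality. The choice $\kappa_{n+j}=K$, that is $M_j=\bar L$, is always valid. The choice $\kappa_i=K'$ is also always valid, because a convex function with block smoothness constants $\kappa_{n+j}$ is $K'$-smooth [17]. At most one inequality in (3.2) can fail. Lowering the offending constants to the right-hand side restores both inequalities and leaves the problem class unchanged.

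**Theorem 3.8.** *Fix $n,m,\mu$, reduced constants $(L_i),(M_j)$, an accuracy $0<\epsilon\le1/100$, and prices $\pi_v\ge0$. There is a block size for which the following holds. If an algorithm achieves (3.1) on all problems satisfying Assumptions 3.1–3.3, then on one such problem, with quadratic $f_i$,*
$$\sum_v\pi_v\,\mathbb EN_v\ge\frac1{384}\sum_v\pi_v\Big(1+\Lambda(\kappa_v)\log\frac1\epsilon\Big).$$
*This remains true if the functions of price zero are revealed to the algorithm.*

Theorems 3.6 and 3.8 together answer our question.

**Corollary 3.9.** *Let the constants be reduced and let $\epsilon\le\min\{1/100,\mu/\bar L\}$. With unrestricted block size, the minimax expected cost of (3.1) is*
$$\Theta\Big[\sum_{v=1}^{n+m}\pi_v\Big(1+\frac{\log(1/\epsilon)}{\log(1+\kappa_v^{-1/2})}\Big)\Big],$$
*with absolute implied constants. Algorithm 2 attains it for all prices without knowing them.*

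## 4. EVALUATION

This section compares theoretical guarantees. We report no numerical experiments.

### 4.1 Problems and Measures

Consider a linear model $f_i(w)=\ell_i(\langle x_i,w\rangle)+\frac\mu2\|w\|^2$ with convex, 1-smooth losses $\ell_i$. Let $X_{[j]}$ consist of the columns in $\mathcal G_j$ of the $n\times d$ data matrix, which we assume has no zero row or column. We may take
$$L_i=\mu+\|x_i\|^2,\qquad M_j=\mu+\|X_{[j]}\|_{\rm op}^2/n.$$
We count oracle calls. The next result bounds the remaining arithmetic, with powers charged at unit cost.

**Proposition 4.1.** *For a linear model in which the $L_i$ take $G$ distinct values, Algorithm 2 can be implemented with $\mathcal O(n+Gd)$ memory beyond the data. An iteration costs $\mathcal O(1)$ if it calls no oracle, $\mathcal O(\operatorname{nnz}(x_i))$ plus one loss derivative if it calls component $i$, and $\mathcal O(G|\mathcal G_j|)$ plus one proximal mapping if it calls block $j$.*

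No property of $r_j$ beyond Assumption 3.2 is needed. Rounding each $\kappa_i$ up to a power of four makes $G$ logarithmic in the spread of the row norms, and at most doubles $\Lambda(\kappa_i)$.

### 4.2 Algorithms for Comparison

With singleton blocks, $m=d$ and $K'=K$. Algorithm 1 then needs $\tilde{\mathcal O}(n+d+\bar L/\mu)$ iterations, compared with $\tilde{\mathcal O}(d(n+\bar L/\mu))$ in (1.2).

**Table 1:** Worst-case guarantees for data with entries $\pm1$, singleton blocks, and $\kappa=d/\mu\ge\max\{n,d\}$. Constants and logarithms are omitted.

| Method | Component evaluations | Block proximal calls |
|---|---|---|
| ASBCD [25] | $d\kappa$ | $d\kappa$ |
| SAGA [6] | $\kappa$ | $d\kappa$ |
| Katyusha, batch size $\sqrt n$ [1] | $\sqrt{n\kappa}$ | $d\sqrt\kappa$ |
| APCG [13] | $n\sqrt{d\kappa}$ | $\sqrt{d\kappa}$ |
| DSPDC [24] | $\sqrt{nd\kappa}$ | $\sqrt{nd\kappa}$ |
| Algorithm 1 | $\kappa$ | $\kappa$ |
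| Algorithm 2 | $\sqrt{n\kappa}$ | $\sqrt{d\kappa}$ |

An evaluation in APCG needs only one partial derivative, and an evaluation in DSPDC is a dual proximal step. The Katyusha row improves when the average of the $f_i$ is much smoother than its components.

### 4.3 Results

Algorithm 2 attains the best entry of both columns. For $n=d$, its total number of calls is smaller than that of every earlier row by a factor of at least $\sqrt d$.

Age-dependent sampling helps even when $m=1$. Let $L_1=n^2\mu$, let all other $L_i$ equal $2\mu$, and let $\epsilon=1/n$. The bounds of [9] and [10] both give $\mathcal O(n\log n)$ gradient calls, while Theorem 3.6 gives $\mathcal O(n)$.

## 5. RELATED WORK

One line of research minimizes the number of component gradients. Jin, Sidford and Tian [10] obtained $\tilde{\mathcal O}(n+\sum_i\sqrt{L_i/(n\mu)})$. Hannah et al. [9] showed that SVRG saves a factor $\log(n\mu/\bar L)$ when $n\gg\bar L/\mu$. Theorem 3.6 gives each component whichever benefit suits it. The pull toward $\phi_v$ in Line 4 of Algorithm 2 is the negative momentum of Allen-Zhu [1]. Separate query points for the components appear in [12, 27], and a per-component three-point average appears in [28]. These accelerated methods apply the whole proximal mapping at every step.

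A second line minimizes the number of block updates. For smooth problems, the rates $\sum_jM_j/\mu$ and $\sum_j\sqrt{M_j/\mu}$ come from [17] and [2], which use exact partial gradients of the whole sum. The correction in Line 9 resembles the one in APPROX [8].

A third line samples both components and blocks [11, 18, 21, 25, 26]. The closest work in its aim is DSPDC [24], which was motivated in part by expensive block proximal mappings. It treats linear models, and reaches either best entry of Table 1 by ceasing to sample on one side. Sampling rows and columns of a bilinear coupling also appears in [3, 4]. Our results need no linear structure in the $f_i$. The averaging in Algorithm 1 draws on dual averaging [23] and Quartz [20].

Proximal calls can also be skipped or sampled without block separability [5, 14, 15], or restricted to the blocks that a sparse gradient touches [19]. To our knowledge, none of the works above attains the optimal gradient count and the optimal block proximal count together.

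Woodworth and Srebro [22] proved lower bounds for randomized finite-sum algorithms with equal constants. For one quadratic, the randomized $\sqrt\kappa\log(1/\epsilon)$ bound is due to Dereziński, Epperly and Meyer [7], who also use hidden Haar matrices for a related bound. Lemma A.3 is a self-contained variant that covers small $\kappa$ and can be applied to proximal oracles. Placing hard problems in orthogonal subspaces is standard [12].

## 6. CONCLUSION

The costs of sampling data and sampling blocks add. For problem (1.1), each gradient oracle and each proximal oracle has an optimal number of calls determined by its own condition number, and one algorithm attains all of these numbers.

The lower bound uses large blocks, so fewer calls may suffice for small ones. We also leave open whether the counts of Algorithm 2 can be attained when all gradients must be taken at one iterate that changes a block at a time, as in Algorithm 1.

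## 7. REFERENCES

[1] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 18, 2018.

[2] Z. Allen-Zhu, Z. Qu, P. Richtárik, and Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. *ICML*, 2016.

[3] P. Balamurugan and F. Bach. Stochastic variance reduction methods for saddle-point problems. *NIPS*, 2016.

[4] Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Variance reduction for matrix games. *NeurIPS*, 2019.

[5] L. Condat, E. Gasanov, and P. Richtárik. The stochastic multi-proximal method for nonsmooth optimization. arXiv:2505.12409.

[6] A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NIPS*, 2014.

[7] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[8] O. Fercoq and P. Richtárik. Accelerated, parallel and proximal coordinate descent. arXiv:1312.5799.

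[9] R. Hannah, Y. Liu, D. O'Connor, and W. Yin. Breaking the span assumption yields fast finite-sum minimization. *NeurIPS*, 2018.

[10] Y. Jin, A. Sidford, and K. Tian. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. *COLT*, 2022.

[11] J. Konečný, Z. Qu, and P. Richtárik. Semi-stochastic coordinate descent. *Optimization Methods and Software*, 32(5), 2017.

[12] G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Mathematical Programming*, 171, 2018.

[13] Q. Lin, Z. Lu, and L. Xiao. An accelerated proximal coordinate gradient method. *NIPS*, 2014.

[14] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*, 2022.

[15] K. Mishchenko and P. Richtárik. A stochastic decoupling method for minimizing the sum of smooth and non-smooth functions. arXiv:1905.11535.

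[16] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Springer, 2004.

[17] Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 22(2), 2012.

[18] N. Nguyen-Trung, I. Necoara, and Q. Tran-Dinh. Optimistic gradient algorithms with randomized coordinate and variance reduction strategies for composite inclusions. arXiv:2611.00334.

[19] F. Pedregosa, R. Leblond, and S. Lacoste-Julien. Breaking the nonsmooth barrier: A scalable parallel method for composite optimization. *NIPS*, 2017.

[20] Z. Qu, P. Richtárik, and T. Zhang. Quartz: Randomized dual coordinate ascent with arbitrary sampling. *NIPS*, 2015.

[21] Z. Shen, H. Qian, T. Mu, and C. Zhang. Accelerated doubly stochastic gradient algorithm for large-scale empirical risk minimization. *IJCAI*, 2017.

[22] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

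[23] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 11, 2010.

[24] A. W. Yu, Q. Lin, and T. Yang. Doubly stochastic primal-dual coordinate method for bilinear saddle-point problem. arXiv:1508.03390.

[25] A. Zhang and Q. Gu. Accelerated stochastic block coordinate descent with optimal sampling. *KDD*, 2016.

[26] T. Zhao, M. Yu, Y. Wang, R. Arora, and H. Liu. Accelerated mini-batch randomized block coordinate descent method. *NIPS*, 2014.

[27] K. Zhou, Q. Ding, F. Shang, J. Cheng, D. Li, and Z.-Q. Luo. Direct acceleration of SAGA using sampled negative momentum. *AISTATS*, 2019.

[28] ZO-AIVR: Zeroth-order accelerated incremental variance reduction for composite finite-sum optimization. arXiv:2612.50096.

## APPENDIX

## A. PROOF OF THE MAIN THEORY

Put $\lambda_i=\kappa_i$ and $\lambda_{n+j}=1$. Each $g_v$ is convex and $\lambda_v$-smooth. For blocks this holds because $g_{n+j}$ is the conjugate of a 1-strongly convex function. Hence [16, Theorem 2.1.5]
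$$D_{g_v}(y',y)\ge\frac{\|\nabla g_v(y')-\nabla g_v(y)\|^2}{2\lambda_v}.\tag{A.1}$$

Let $u^*=-\sum_i\nabla g_i(w^*)$. The optimality condition for (1.1) is $\operatorname{prox}_j(u^*_{[j]})=w^*_{[j]}$ for all $j$. Set $y_i^*=w^*$ and $y_{n+j}^*=u_{[j]}^*$, and define
$$A_v(y)=D_{g_v}(y,y_v^*),\qquad A(w)=\sum_{i=1}^nA_i(w),\qquad B(u)=\sum_{j=1}^mA_{n+j}(u_{[j]}).$$
These functions are convex and non-negative, and (A.1) gives $\|\nabla A_v\|^2\le2\lambda_vA_v$. The function $B$ is 1-smooth, with $\nabla B(u)_{[j]}=\operatorname{prox}_j(u_{[j]})-w^*_{[j]}$.

For $h$ supported on $\mathcal G_j$, Assumption 3.3 becomes
$$\sum_iA_i(y_i+h)\le\sum_iA_i(y_i)+\Big\langle\sum_i\nabla A_i(y_i),h\Big\rangle+\frac{\kappa_{n+j}}2\|h\|^2.\tag{A.2}$$
Let $\Delta=\|w^{(0)}-w^*\|^2$. Since $\sum_ig_i$ is $K$-smooth, the initial value $s^{(0)}$ of $s$ satisfies $\|s^{(0)}-u^*\|^2\le K^2\Delta$. Thus
$$A(w^{(0)})\le K\Delta/2,\qquad B(s^{(0)})\le K^2\Delta/2.\tag{A.3}$$

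In one-step estimates, expectations are conditional on the current state, and a superscript $+$ marks the next state. We begin with three lemmas.

**Lemma A.1.** *In Algorithm 2, let $y_v$ and $\bar y_v$ be the query point before and after Line 4. Put $\delta_v=\nabla g_v(\bar y_v)-\nabla g_v(\phi_v)$. Then*
$$(1+2\theta+\beta_v)A_v(\bar y_v)\le(1-\theta)A_v(y_v)+\beta_vA_v(\phi_v)-\frac{\beta_v}{2\lambda_v}\|\delta_v\|^2+3\theta\langle\nabla A_v(\bar y_v),b_v-y_v^*\rangle.$$

*Proof.* Let $l(y)=A_v(\bar y_v)+\langle\nabla A_v(\bar y_v),y-\bar y_v\rangle$. Convexity and (A.1) give
$$l(y_v)\le A_v(y_v),\qquad l(\phi_v)\le A_v(\phi_v)-\frac{\|\delta_v\|^2}{2\lambda_v},\qquad l(y_v^*)\le0.$$
Add these with weights $1-\theta$, $\beta_v$ and $3\theta$. By Line 4, the weighted displacements from $\bar y_v$ sum to $3\theta(y_v^*-b_v)$. ∎

The negative term in Lemma A.1 will cancel the variance of sampling oracle $v$. The next lemma lets the weight of a table entry decay while that oracle is rarely called.

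**Lemma A.2.** *Let $c_v(a)=(1-3\theta)^{\min\{a,S_v\}}$, and let $p_v$ be the probability in Line 5 at age $a$. Then*
$$(1-p_v)c_v(a+1)+\beta_v\le(1-\theta)c_v(a).$$

*Proof.* The definition of $S_v$ gives $\beta_v\le(\beta_v+\theta)c_v(a)$. It therefore suffices to show
$$(1-p_v)c_v(a+1)\le(1-2\theta-\beta_v)c_v(a).$$
For $a\ge S_v$ this is an equality. For $a<S_v$ it reads $(1-\beta_v)(1-3\theta)\le1-2\theta-\beta_v$, which holds because $\beta_v\le1/3$. ∎

The last lemma provides a hard problem for a single oracle.

**Lemma A.3.** *Fix $\rho\in(0,1)$. Let $U$ be a Haar-random orthogonal matrix of order $d_0$, let $e$ be a fixed unit vector, and put*
$$z_\rho(U)=\sqrt{1-\rho^2}\,(I-\rho U)^{-1}Ue=\sqrt{1-\rho^2}\sum_{l\ge1}\rho^{l-1}U^le.$$
*Suppose an adaptive randomized algorithm computes a random finite number $k$ of products of vectors with $U$ or $U^\top$, and outputs $\hat z$. Then, as $d_0\to\infty$ and uniformly over algorithms,*
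$$\mathbb E\|\hat z-z_\rho(U)\|^2\ge\mathbb E[\rho^{2k}]-o(1),\qquad\mathbb E\|z_\rho(U)\|^2=1+o(1).$$

*Proof.* Call a random quantity *negligible* if its expected norm tends to zero uniformly over algorithms. First let $k$ be fixed, and condition on the algorithm's internal randomness.

After $a$ products, $U$ is known on a subspace $\mathcal D_a$ and $U^\top$ is known on $U\mathcal D_a$. By linearity and padding, we may assume that each query is a unit vector orthogonal to the subspace on which the queried map is already known.

Left multiplication of $U$ by an orthogonal map that fixes $U\mathcal D_a$ pointwise preserves Haar measure and all earlier answers. So does right multiplication by one that fixes $\mathcal D_a$ pointwise. The next answer is therefore conditionally uniform on the unit sphere of a subspace of dimension $d_0-a$. Consequently:

(∗) The projection of a new answer onto a previously determined subspace of bounded dimension is negligible.

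*Step 1.* Let $\Pi_a$ be the orthogonal projection onto $\mathcal D_a$, and let $Y_a=U\Pi_a$, a known contraction. We show by induction that $Y_a^{a+1}$ is negligible, starting from $Y_0=0$.

Suppose the next product is $y=Ux$. Then $Y_{a+1}=Y_a+yx^\top$. The subspace $\mathcal D_{a+1}=\mathcal D_a+\mathbb Rx$ is determined before the answer, so $Y_{a+1}y$ is negligible by (∗). Telescoping gives
$$Y_{a+1}^{a+2}=Y_{a+1}Y_a^{a+1}+\sum_{b=0}^aY_{a+1}^{b+1}yx^\top Y_a^{a-b},$$
and every term is negligible. For a product with $U^\top$, apply the same argument to the transposes.

*Step 2.* Let $x,\hat x$ be vectors of norm at most one that are determined by the $k$ answers. Put $x_b=U^b(I-\Pi_k)x$, and reveal $x_1,x_2,\dots$ in order. Once $x_b$ is revealed, $U$ is known on
$$\mathcal W_b=\mathcal D_k+\operatorname{span}(x_0,\dots,x_{b-1}).$$
The projection of $x_0$ onto $\mathcal W_0$ is zero. If the projection of $x_b$ onto $\mathcal W_b$ is negligible, then $x_{b+1}$ is a negligible vector plus a new answer scaled by a factor of at most one. By (∗), its projection onto $\mathcal W_{b+1}+\mathbb R\hat x$ is negligible.

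By induction, $\langle\hat x,U^b(U-Y_k)x\rangle=\langle\hat x,x_{b+1}\rangle$ is negligible for every fixed $b\ge0$. The case $k=0$, $x=e$ also shows that the unit vectors $e,Ue,U^2e,\dots$ have negligible pairwise inner products. Since the series for $z_\rho(U)$ converges uniformly, $\|z_\rho(U)\|^2-1$ is negligible.

*Step 3.* Let $\hat x$ be a unit vector, determined by the answers, whose span contains $\hat z$. We have
$$U^l=Y_k^l+\sum_{b=0}^{l-1}U^b(U-Y_k)Y_k^{l-1-b}.$$
By Steps 1 and 2, $\langle\hat x,U^le\rangle$ is negligible for each $l>k$. The first $k$ terms of $z_\rho(U)$ have a sum of squared norm $1-\rho^{2k}$, up to a negligible error. Hence
$$\|\hat z-z_\rho(U)\|^2\ge\|z_\rho(U)\|^2-\langle\hat x,z_\rho(U)\rangle^2\ge\rho^{2k}-\text{negligible}.$$

Now let $k$ be random. On the event $\{k=l\}$, the algorithm agrees with its truncation to $l$ products, to which the last display applies. Summing over $l\le l_0$ gives
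$$\mathbb E\|\hat z-z_\rho(U)\|^2\ge\mathbb E[\rho^{2k}]-\rho^{2l_0}-o(1).$$
Since $l_0$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 3.4.** The parameters satisfy $\eta\le1/2$ and
$$p_i\ge16\eta(1+\kappa_i),\qquad q_j\ge2\eta(1+\kappa_{n+j}).\tag{A.4}$$
Let $\xi=\nabla A(w)$, $\zeta=\nabla B(u)$ and $h=\zeta-(w-w^*)$. Line 6 adds $(\eta/q_j)h_{[j]}$ to block $j$. By (A.2) and $\langle\xi,w-w^*\rangle\ge A(w)$,
$$\mathbb EA(w^+)\le(1-\eta)A(w)+\eta\langle\xi,\zeta\rangle+\sum_j\frac{\eta^2\kappa_{n+j}}{2q_j}\|h_{[j]}\|^2.\tag{A.5}$$
Expanding the square and using $\|\zeta\|^2\le2B(u)$ gives
$$\mathbb E\|w^+-w^*\|^2\le(1-\eta)\|w-w^*\|^2+2\eta B(u)-\eta\sum_j\Big(1-\frac\eta{q_j}\Big)\|h_{[j]}\|^2.\tag{A.6}$$

For Line 7, put
$$\chi=s-\frac\delta{p_i}-u^*=-\frac{\nabla A_i(w)}{p_i}+\Big[\frac{\nabla A_i(\phi_i)}{p_i}-\sum_{k=1}^n\nabla A_k(\phi_k)\Big].$$
The bracket is centered. Thus $\mathbb E\chi=-\xi$ and
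$$\mathbb E\|\chi\|^2\le\sum_i\frac{4\kappa_i}{p_i}\big(A_i(w)+A_i(\phi_i)\big).$$
Write $u^+=(1-\eta)\big(u+\frac\eta{1-\eta}\chi\big)+\eta u^*$. Convexity and smoothness of $B$, together with $B(u^*)=0$ and $\eta\le1/2$, give
$$\mathbb EB(u^+)\le(1-\eta)B(u)-\eta\langle\zeta,\xi\rangle+\sum_i\frac{4\eta^2\kappa_i}{p_i}\big(A_i(w)+A_i(\phi_i)\big).\tag{A.7}$$

Define
$$\Psi=A(w)+B(u)+\frac14\|w-w^*\|^2+\sum_i\frac\eta{4p_i}A_i(\phi_i).$$
Combine (A.5)–(A.7) with $\mathbb EA_i(\phi_i^+)=p_iA_i(w)+(1-p_i)A_i(\phi_i)$. The inner products cancel. By (A.4), the remaining coefficients are as follows.

- For $\|h_{[j]}\|^2$: $\ \frac\eta{4q_j}\big(\eta(1+2\kappa_{n+j})-q_j\big)\le0$.
- For $A_i(w)$: $\ 1-\eta+4\eta^2\kappa_i/p_i+\eta/4\le1-\eta/2$.
- For $\frac\eta{4p_i}A_i(\phi_i)$: $\ 1-p_i+16\eta\kappa_i\le1-\eta/2$.
- For $B(u)$ and $\frac14\|w-w^*\|^2$: $\ 1-\eta/2$ and $1-\eta$, respectively.

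Hence $\mathbb E\Psi^+\le(1-\eta/2)\Psi$. Finally, $\|w-w^*\|^2\le4\Psi$, and (A.3) gives
$$4\Psi^{(0)}\le(1+4K+2K^2)\Delta\le2(\bar L/\mu)^2\Delta.\qquad∎$$

**Proof of Theorem 3.6.** Use the notation of Lemmas A.1 and A.2, and define
$$\Phi=\sum_v\big[A_v(y_v)+c_v(a_v)A_v(\phi_v)\big].$$
Let $\xi=\sum_i\nabla A_i(\bar y_i)$. Define $\zeta,\delta'\in\mathbb R^d$ by $\zeta_{[j]}=\nabla A_{n+j}(\bar y_{n+j})$ and $\delta'_{[j]}=\delta_{n+j}$. The algorithm maintains $s=-\sum_i\nabla g_i(\phi_i)$ and $z_{[j]}=\nabla g_{n+j}(\phi_{n+j})$. Therefore
$$z+\delta'-w^*=\zeta,\qquad s-\sum_i\delta_i-u^*=-\xi.\tag{A.8}$$

Apply (A.2) to Line 9 and the smoothness of $B$ to Line 8. In either case the expected second-order term of oracle $v$ is
$$\frac{9\theta^2\kappa_v}{2\lambda_vp_v}\|\delta_v\|^2\le\frac{\beta_v}{2\lambda_v}\|\delta_v\|^2,$$
because $9\theta^2\kappa_v=\beta_v^2$ and $p_v\ge\beta_v$. Thus
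$$\mathbb E\sum_vA_v(y_v^+)\le\sum_v\Big[A_v(\bar y_v)+\frac{\beta_v}{2\lambda_v}\|\delta_v\|^2\Big]+3\theta\langle\xi,\delta'\rangle-3\theta\Big\langle\zeta,\sum_i\delta_i\Big\rangle.$$
Since $c_v(0)=1$,
$$\mathbb E\big[c_v(a_v^+)A_v(\phi_v^+)\big]=p_vA_v(\bar y_v)+(1-p_v)c_v(a_v+1)A_v(\phi_v).$$

Add these estimates, use $1+p_v\le1+2\theta+\beta_v$, and apply Lemma A.1. The terms $\|\delta_v\|^2$ cancel. By (A.8), the inner products sum to
$$3\theta\langle\xi,z-w^*+\delta'\rangle+3\theta\Big\langle\zeta,s-u^*-\sum_i\delta_i\Big\rangle=0.$$
What remains, by Lemma A.2, is
$$\mathbb E\Phi^+\le\sum_v\Big[(1-\theta)A_v(y_v)+\big((1-p_v)c_v(a_v+1)+\beta_v\big)A_v(\phi_v)\Big]\le(1-\theta)\Phi.$$
By (A.3), $\Phi^{(0)}\le K(K+1)\Delta\le(\bar L/\mu)^2\Delta$. The output satisfies
$$\|\hat w-w^*\|^2=\sum_j\|\nabla A_{n+j}(y_{n+j})\|^2\le2\Phi^{(T)},$$
and the choice of $T$ gives (3.1).

To count calls, split the draw of $v$ into a *regular* call of probability $\beta_v$ and an *extra* call of probability $2\theta\cdot\mathbf 1[a_v\ge S_v]$. The expected number of regular calls is $\beta_vT\le3\theta T\Lambda(\kappa_v)$.

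Each extra call is preceded by $S_v$ iterations without a call to $v$, so there are at most $T/(S_v+1)$ of them. We have $-\log(1-3\theta)\le4\theta$. Maximality of $S_v$ and concavity of the logarithm then give
$$S_v+1\ge\frac{\log(1+\kappa_v^{-1/2}/3)}{4\theta}\ge\frac1{12\theta\Lambda(\kappa_v)}.$$
Initialization and output add at most two calls. Hence $\mathbb EN_v\le2+15\theta T\Lambda(\kappa_v)$, and $\theta T\le\log(3\bar L^2/(\mu^2\epsilon))$ completes the proof. ∎

**Proof of Theorem 3.8.** We may assume that some price is positive. Put
$$H_v=1+\Lambda(\kappa_v)\log\frac1\epsilon,\qquad\sigma_v^2=\frac{\pi_vH_v}{\sum_{v'}\pi_{v'}H_{v'}}.$$
Define $\rho_v\in(0,1)$ by $\kappa_v=4\rho_v/(1-\rho_v)^2$. Then $\rho_v^{-1/2}=\rho_v^{1/2}+2\kappa_v^{-1/2}\le(1+\kappa_v^{-1/2})^2$, so
$$\log(1/\rho_v)\le4/\Lambda(\kappa_v).\tag{A.9}$$

*One quadratic per oracle.* Draw independent Haar matrices $U_v$ of order $d_0$, and set
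$$\psi_v=\frac{\sigma_v\sqrt{1-\rho_v^2}}{(1-\rho_v)^2}(U_ve-\rho_ve),\qquad Q_v(z)=\frac12\|z\|^2+\frac{\kappa_v}8\|(I-U_v)z\|^2-\langle\psi_v,z\rangle.$$
The Hessian of $Q_v$ is $(1-\rho_v)^{-2}(I-\rho_vU_v)^\top(I-\rho_vU_v)$. Its minimizer is therefore $z_v^*=\sigma_vz_{\rho_v}(U_v)$.

*The instance.* Let block $j$ consist of $n+2$ vectors in $\mathbb R^{d_0}$, written $w_{[j]}=(w_{1j},\dots,w_{nj},w_j',w_j'')$. Put
$$\omega_j=\sqrt{\frac{\kappa_{n+j}}{K'}},\qquad z_i(w)=\sum_j\omega_jw_{ij},\qquad z_{n+j}(w)=w_j'+w_j'',\qquad J_j=\frac12\begin{pmatrix}I+U_{n+j}\\I-U_{n+j}\end{pmatrix}.$$
Then $\sum_j\omega_j^2=1$ and $J_j^\top J_j=I$. Take $w^{(0)}=0$ and $f_i=n\mu g_i+\frac\mu2\|\cdot\|^2$, where
$$g_i(w)=\frac{\kappa_i}8\|(I-U_i)z_i(w)\|^2-\langle\psi_i,z_i(w)\rangle+\frac{\kappa_i}{2K}\sum_j\kappa_{n+j}\|w_j''\|^2.$$
Let $r_j(w_{[j]})=-\mu\langle\psi_{n+j},z\rangle$ if $(w_j',w_j'')=J_jz$ for some $z$, and $+\infty$ otherwise. In the first case $z=z_{n+j}(w)$.

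*The assumptions hold.* The two quadratic terms of $g_i$ involve disjoint variables. The first is $\kappa_i$-smooth, and so is the second by (3.2). On block $j$, the Hessian of $\sum_ig_i$ is block diagonal. Its norm is at most $\kappa_i\omega_j^2\le\kappa_{n+j}$ on $w_{ij}$, again by (3.2). It is zero on $w_j'$ and equals $\kappa_{n+j}I$ on $w_j''$. Each $r_j$ is linear on a subspace and infinite elsewhere. This verifies Assumptions 3.1–3.3.

*The solution.* On the domain of $P$,
$$\frac{P(w)}\mu=\sum_vQ_v(z_v(w))+\frac12\sum_{i,j}\|w_{ij}-\omega_jz_i(w)\|^2.$$
So $w_{ij}^*=\omega_jz_i^*$, and the last two pieces of block $j$ of $w^*$ equal $J_jz_{n+j}^*$. Consequently, for every $\hat w$,
$$\|w^*\|^2=\sum_v\|z_v^*\|^2,\qquad\|\hat w-w^*\|^2\ge\frac12\sum_v\|z_v(\hat w)-z_v^*\|^2.\tag{A.10}$$

*Simulating the oracles.* Only oracle $v$ depends on $U_v$, and each call to it can be answered with three products with $U_v$ or $U_v^\top$. For a component, these are $U_ie$, $U_iz_i$ and $U_i^\top z_i$. The proximal mapping of $r_j$ with step size $\gamma$ fixes the $w_{ij}$ and sends $x=(w_j',w_j'')$ to
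$$J_j\big(J_j^\top x+\gamma\mu\psi_{n+j}\big),$$
which also takes three products.

For each $v$ with $\sigma_v>0$, apply Lemma A.3 to the estimate $z_v(\hat w)/\sigma_v$. The other matrices count as internal randomness, so revealing the functions of price zero changes nothing. Taking expectations over the instance as well, (A.10) gives
$$\mathbb E\|\hat w-w^*\|^2\ge\frac12\sum_v\sigma_v^2\,\mathbb E[\rho_v^{6N_v}]-o(1),\qquad\mathbb E\|w^*\|^2=1+o(1).\tag{A.11}$$

*Counting.* Suppose that the claimed bound fails on every instance. Averaging gives $\sum_v\sigma_v^2\,\mathbb EN_v/H_v\le1/384$. By Markov's inequality, the oracles with $\mathbb EN_v\le H_v/192$ carry at least half of the total weight $\sum_v\sigma_v^2=1$.

For each such oracle, $N_v\le H_v/96$ with probability at least $1/2$. On that event either $N_v=0$ or $H_v\ge96$, and in both cases
$$N_v\le\frac{H_v-1}{48}=\frac{\Lambda(\kappa_v)}{48}\log\frac1\epsilon.$$
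By (A.9), this implies $\rho_v^{6N_v}\ge\sqrt\epsilon$. Now (3.1) and (A.11) give
$$\sqrt\epsilon/8\le\epsilon+o(1).$$
For $\epsilon\le1/100$ this is false once $d_0$ is large. The required $d_0$ does not depend on the algorithm, because Lemma A.3 is uniform. ∎

**Proof of Proposition 4.1.** A scalar recursion $\tau\leftarrow\alpha\tau+\alpha'$ with constant coefficients can be advanced by any number of steps in constant time. We store each scalar below with a time stamp, and advance it only when it is read, corrected, or about to have its coefficients changed.

Each coordinate of $y_{n+j}$ follows such a recursion between the calls that touch it. These are the calls to block $j$ and to components whose $x_i$ is nonzero in that coordinate.

For each distinct value $\beta$ among $\beta_1,\dots,\beta_n$, keep a vector $\tilde y_\beta$, initially zero. Update it by
$$\tilde y_\beta\leftarrow\frac{(1-\theta)\tilde y_\beta+3\theta z}{1+2\theta+\beta}$$
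and by the correction of Line 9. Each of its coordinates has constant coefficients between calls to its block.

The scalar $\tau_i=\langle x_i,y_i-\tilde y_{\beta_i}\rangle$ is unaffected by Line 9. It obeys
$$\tau_i\leftarrow\frac{(1-\theta)\tau_i+\beta_i\langle x_i,\phi_i\rangle}{1+2\theta+\beta_i},$$
which has constant coefficients between calls to component $i$.

We store $\tau_i$, $\langle x_i,\phi_i\rangle$ and $\ell_i'(\langle x_i,\phi_i\rangle)$ in place of $y_i$, $\phi_i$ and the stored gradient. Since
$$\nabla g_i(y_i)=\frac{\ell_i'\big(\tau_i+\langle x_i,\tilde y_{\beta_i}\rangle\big)}{n\mu}\,x_i,$$
a call to component $i$ touches $\mathcal O(\operatorname{nnz}(x_i))$ scalars. A call to block $j$ touches $\mathcal O(G|\mathcal G_j|)$ scalars.

Ages are read from the times of the last calls. For Line 5, draw $v$ with the fixed probability $\beta_v+2\theta$ from an alias table. If $a_v<S_v$, accept the draw with probability $\beta_v/(\beta_v+2\theta)$. This takes constant time. ∎
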